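# The critical penalty for consistent tuning parameter selection after sure independence screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Zhu (2011) showed that sure independence screening followed by the adaptive Elastic Net identifies a sparse linear model when it is tuned by a high dimensional Bayesian Information Criterion (HBIC) with penalty $2\gamma\log p$ per variable. They require $\gamma>1$ and a screened set of size $d=o(n/\log p)$. In this paper, we determine the critical value of $\gamma$, allowing screened sets of size up to $p$ and candidate models of size proportional to $n$. First, we give an explicit constant above which the HBIC is selection consistent and below which it overfits with probability approaching 1. Second, we carry this dichotomy over to tuning parameter selection. Up to $n-1$ variables may be retained with no restriction on the tuning parameters, and under non-polynomial dimensionality the critical value is then $1/(1+\mathrm{SNR})$, where SNR is the signal-to-noise ratio. Under the same dimensionality but without screening, the HBIC with $\gamma>1$ tolerates models of size up to $(1-1/\gamma)n$, and this fraction is sharp. The true dimension may diverge, and the errors need only a finite variance.

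*Keywords:* Adaptive Elastic Net; Bayesian information criterion; Minimal penalty; Sure independence screening; Tuning parameter selection

## 1. Introduction

When the number $p$ of predictors far exceeds the sample size $n$, variables are often selected in two steps. The Sure Independence Screening method (SIS, [7]) keeps the $d$ predictors most correlated with the response. A penalized estimator, such as the adaptive Elastic Net (AENET, [23]), is then fitted to them. Whether the result is the true model depends on the tuning parameters, which are usually chosen from the data already used for screening.

BIC-like criteria are consistent tuning selectors for fixed $p$ [20] and, after modification, for diverging $p<n$ [19]. Chen and Chen [4] introduced the extended BIC, the EBIC, for polynomially growing $p$. For exponentially growing $p$, Wang and Zhu [22] proposed the HBIC, which charges $2\gamma\log p$ per variable. Their main theorem states that the HBIC-tuned SIS + AENET is consistent for a fixed true model with normal predictors and errors, provided that $\gamma>1$ and $d\log p=o(n)$. The last condition excludes both screening sizes suggested in [7], namely $n/\log n$ and $n-1$.

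Later work allows the true dimension $q$ to diverge, and often allows more general designs, but keeps the largest candidate size $K$ small. Luo and Chen [13] treat the EBIC with $K$ a constant multiple of $q$. Wang et al. [21] take $\gamma\to\infty$ and $K^2\log p\log n=o(n)$. Fan and Tang [8] assume a known scale and $K=o(n)$, and in the normal model their penalty is of larger order than $\log p$. Criteria that add a penalty to the residual sum of squares itself, rather than to its logarithm, are studied in [10,11]. Minimal penalties for prediction are studied in [2,3], and Fan et al. [6] showed that screened variables are spuriously correlated with the noise. To our knowledge, neither the penalty needed after screening nor the largest admissible $K$ has been determined.

In this paper, we answer both questions for normal predictors. First, we find the critical value $\gamma^*$ for the HBIC over all sub-models of the screened set, and prove matching positive and negative results. Second, we show that $\gamma^*$ also governs tuning parameter selection. This removes the condition $d\log p=o(n)$ of [22] and replaces $\gamma>1$ by the sharp condition $\gamma>\gamma^*$. Finally, we evaluate $\gamma^*$ in two examples. The proofs are given in the Appendix.

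## 2. Main results

### 2.1. Basic notations

Consider the model
$$Y=X\beta+\epsilon,\tag{2.1}$$
where $X$ is an $n\times p$ matrix with columns $X_j$. All quantities may depend on $n$. For $M\subseteq\{1,\dots,p\}$, let $X_M$ consist of the columns in $M$, let $P_M$ project onto their span, and put $\mathrm{RSS}_M=\|Y-P_MY\|^2$, with $\|\cdot\|$ the Euclidean norm. The true model is $M_0=\{j:\beta_j\ne0\}$, with $q=|M_0|\ge1$ and $\beta_{\min}=\min_{j\in M_0}|\beta_j|$. We write $\phi(A)$ and $\Phi(A)$ for the smallest and largest eigenvalues of $A$.

The SIS returns the set $S$ of the $d\le p$ indices with the largest values of $|X_j^TY|/\|X_j\|$. Thus $d=p$ means no screening. Candidate models are subsets of $S$ of size at most $K$, where $q<K\le\min(d,n-1)$.

With $\Sigma$ and $\sigma$ as in condition (A) below, put
$$\sigma_Y^2=\beta^T\Sigma\beta+\sigma^2,\qquad \rho_j=(\Sigma\beta)_j/(\Sigma_{jj}^{1/2}\sigma_Y).$$
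Thus $\rho_j$ is the marginal correlation of the $j$th predictor with the response. Passing to a subsequence if necessary, we suppose that
$$\frac{\beta^T\Sigma\beta}{\sigma_Y^2}\to r,\qquad\frac{\log d}{\log p}\to\theta,\qquad\frac{\log n}{\log p}\to\nu,\qquad\frac Kn\to\kappa .$$
Here $1-r$ is the limit of $1/(1+\mathrm{SNR})$, where $\mathrm{SNR}=\beta^T\Sigma\beta/\sigma^2$, and $\nu=0$ corresponds to non-polynomial dimensionality. We consider two cases: either $d<n$ for all $n$, or $d\ge n$ for all $n$ and $\kappa<1$.

### 2.2. Technical conditions

Let $0<c_1\le c_2<\infty$ be constants.

- **(A)** The rows of $X$ are independent $N(0,\Sigma)$, $\epsilon$ is independent of $X$, and $\|\epsilon\|^2/(n\sigma^2)\to1$ in probability.
- **(B)** $c_1\le\phi(\Sigma)\le\Phi(\Sigma)\le c_2$.
- **(C)** $p>n$, $q\log p=o(n)$, and $n\beta_{\min}^2/(\sigma^2\log p)\to\infty$.
- **(D)** $P(M_0\subseteq S)\to1$.
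- **(E)** $q=o(d)$, and $|\{j:n\rho_j^2>\eta\log p\}|=o(d)$ for every $\eta>0$.

Condition (A) covers independent errors from any fixed centered distribution with variance $\sigma^2$. Condition (D) is necessary for consistency. It is trivial if $d=p$, and by Lemma A.3 it holds whenever
$$\min_{j\in M_0}\rho_j^2\Big/\Big(\frac{\log p}{n}+\frac1d\Big)\to\infty .\tag{2.2}$$
Condition (E) says that predictors appreciably correlated with the response do not fill the screened set. Since $\sum_j\rho_j^2=O(1)$, it is automatic when $d\log p/n\to\infty$. It is not needed in Corollary 2.1.

### 2.3. High dimensional Bayesian information criterion

The criterion of [22], which we consider for all $\gamma\ge0$, is
$$\mathrm{HBIC}_\gamma(M)=n\log(\mathrm{RSS}_M/n)+2\gamma|M|\log p .$$
Write $\Delta_\gamma(M)=\mathrm{HBIC}_\gamma(M)-\mathrm{HBIC}_\gamma(M_0)$. Define
$$g(r,\theta)=\begin{cases}\big\{\sqrt{(1-r)(1-\theta)}+\sqrt{r\theta}\big\}^2,&\theta<r,\\[2pt] 1,&\theta\ge r,\end{cases}$$
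so that $\theta\le g(r,\theta)\le1$. The critical constant is
$$\gamma^*=\begin{cases}g(r,\theta),&d<n,\\[4pt] \max\Big\{g(r,\theta),\ \dfrac{\theta-\nu}{1-\kappa}\Big\},&d\ge n.\end{cases}\tag{2.3}$$

**Proposition 2.1.** *Assume conditions* (A)–(E). *For each $\gamma\neq\gamma^*$ there is $c>0$ such that the following holds with probability approaching 1.*

(i) *If $\gamma>\gamma^*$, then $\Delta_\gamma(M)\ge c\log p$ for all $M\subseteq S$ with $M\ne M_0$ and $|M|\le K$.*

(ii) *If $\gamma<\gamma^*$, then $\Delta_\gamma(M)\le-c\log p$ for some $M$ with $M_0\subset M\subseteq S$ and $|M|\le K$.*

**Remark 2.1.** The two terms in (2.3) reflect different ways of overfitting. The first comes from adding a single spurious variable. The SIS ranks predictors by their correlation with $Y$, whereas the HBIC rewards correlation with the noise, so screening can discard the most harmful predictors. This is a question about maxima of concomitants of order statistics, compare [16]. The second term comes from adding about $\kappa n$ variables that jointly almost interpolate the noise. The exponent behind it also occurs in sparse approximation by overcomplete dictionaries [15].

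**Remark 2.2.** For $d=p$ we obtain $\gamma^*=\max\{1,(1-\nu)/(1-\kappa)\}$. Thus, for $\gamma>1$, the condition $K\log p=o(n)$ of [22, Proposition 2.1] is replaced by $\kappa<1-(1-\nu)/\gamma$, and this bound is sharp. For $d=p$, part (i) also holds for deterministic designs under (C), if the errors are independent $N(0,\sigma^2)$ and $\min_{|M|\le Cq}\phi(X_M^TX_M/n)$ is bounded away from zero for each fixed $C$. This is verified at the end of the proof of part (i).

### 2.4. Consistency of tuning parameter selection

Let $\omega_j\in(0,\infty]$, $j\in S$, be data-driven weights, where an infinite weight forces a zero coefficient. For $\lambda=(\lambda_1,\lambda_2)\in(0,\infty)^2$, the SIS + AENET estimator is
$$\hat\beta(\lambda)=\Big(1+\frac{\lambda_2}n\Big)\arg\min_{b:\ b_{S^c}=0}\Big\{\|Y-Xb\|^2+\lambda_2\|b\|^2+\lambda_1\sum_{j\in S}\omega_j|b_j|\Big\}.\tag{2.4}$$
Let $M_\lambda$ be its support, let $\mathrm{RSS}_\lambda=\|Y-X\hat\beta(\lambda)\|^2$, and put
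$$\mathrm{HBIC}_\gamma(\lambda)=n\log(\mathrm{RSS}_\lambda/n)+2\gamma|M_\lambda|\log p .$$
As a minimizer need not exist, let $\hat\lambda_\gamma$ be any point of $\{\lambda:|M_\lambda|\le K\}$ at which the criterion is within 1 of its infimum over that set. When $K=d<n$, the search over $\lambda$ is unrestricted. Our condition on the weights is

- **(F)** $\sum_{j\in M_0}\omega_j^2$ is finite with probability approaching 1, and $\sum_{j\in M_0}\omega_j^2\big/\min_{j\in S\setminus M_0}\omega_j^2\to0$ in probability.

**Theorem 2.1.** *Assume conditions* (A)–(E).

(i) *If $\gamma>\gamma^*$, then $P(M_{\hat\lambda_\gamma}=M_0)\to1$ for all weights satisfying* (F).

(ii) *If $\gamma<\gamma^*$, then $P(M_{\hat\lambda_\gamma}=M_0)\to0$ for some data-driven weights satisfying* (F).

(iii) *If $\nu=0$, $K=d$ and $d\log p=o(n)$, then $\gamma^*=1-r$. In this case, for $\gamma<1-r$, we have $P(M_{\hat\lambda_\gamma}=M_0)\to0$ for all finite weights.*

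**Corollary 2.1.** *Assume conditions* (A)–(D) *and* (F). *Then $P(M_{\hat\lambda_\gamma}=M_0)\to1$ in each of the following cases:*

(a) *$K=d\le n-1$ and $\gamma>g(r,\nu)$, which includes every $\gamma>1$;*

(b) *$d$ is arbitrary, $\gamma>1$ and $\kappa<1-(1-\nu)/\gamma$.*

**Remark 2.3.** For the usual weights $\omega_j=|\tilde\beta_j|^{-\tau}$, let $s_n=\max_{j\in S}|\tilde\beta_j-\beta_j|/\beta_{\min}$. When $s_n<1$, the ratio in (F) is at most $q\{s_n/(1-s_n)\}^{2\tau}$. Hence (F) holds for a fixed true model and any consistent initial estimator $\tilde\beta$. For diverging $q$, it holds with $\tau=\log n$ if $P(s_n\le1/3)\to1$. Also, (2.2) holds if the active marginal correlations stay away from zero and $d\to\infty$. Corollary 2.1(a) therefore contains Theorem 2.1 of [22].

The range $d\le n-1$ for an unrestricted search cannot be enlarged. If $d\ge n$ and the weights are finite, then $\mathrm{HBIC}_\gamma(\lambda)\to-\infty$ as $\lambda\to0$.

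**Remark 2.4.** The proofs are unchanged if $\gamma$ is replaced by a sequence converging to $\gamma$. The EBIC, with penalty $\log n+2\gamma\log p$ per variable, thus has critical value $\gamma^*-\nu/2$. For $d=p$ and $\kappa=0$, this is the constant of [4]. If $\nu=0$, $d<n$ and $r>0$, then both the $\mathrm{EBIC}_1$ and the $\mathrm{HBIC}_1$, which carries the risk inflation penalty [9], are consistent tuning selectors. Neither is covered by [22]. We make no claim at $\gamma=\gamma^*$, and outside case (iii) particular weights may succeed below $\gamma^*$.

## 3. Examples

The values below are computed from (2.3). They are limits, not simulation results.

**Example 1.** Let $\Sigma_{ij}=\rho^{|i-j|}$ with $0\le\rho<1$. Let the true model and its coefficients be fixed, with nonzero active marginal correlations. The $\rho_j$ decay geometrically, so (D) and (E) hold once $d/\log n\to\infty$. For $d=\lfloor n/\log n\rfloor$ or $d=n-1$, we have $\gamma^*=g(r,\nu)$, shown in Table 1.

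**Table 1.** The critical value $\gamma^*$ in Example 1.

| SNR | $\nu=0$ | $p=n^4$ | $p=n^2$ | $p=n^{4/3}$ |
|---|---|---|---|---|
| 1 | 0.500 | 0.933 | 1 | 1 |
| 3 | 0.250 | 0.750 | 0.933 | 1 |
| 6 | 0.143 | 0.624 | 0.850 | 0.982 |

**Example 2.** Let $d=p$ and $\log p=n^\alpha$ with $0<\alpha<1$. The result of [22] allows $K=o(n^{1-\alpha})$. By Proposition 2.1, the HBIC with $\gamma=1.25$, $1.5$ or $2$ is consistent for $\kappa$ below $1/5$, $1/3$ or $1/2$, respectively, and overfits above these values.

## Appendix

We write w.h.p. for "with probability approaching 1". Positive constants $c,C$ may change between occurrences, and $\eta>0$ is small and fixed. A vector is $s$-sparse if it has at most $s$ nonzero entries. Put $\ell=\sqrt{2\log p}$, $m=n-q-1$ and $g=g(r,\theta)$.

Rescaling the predictors to unit variance changes neither $S$, $\rho_j$ nor $\mathrm{RSS}_M$, and alters (B) and (C) only by constants. Except when dealing with (2.4), we therefore take $\Sigma_{jj}=1$. We also assume $\epsilon\ne0$, which holds w.h.p.

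Gaussian regression gives $X_{M_0^c}=X_{M_0}B+Z$, where $Z$ is independent of $(X_{M_0},\epsilon)$ and has independent $N(0,\Gamma)$ rows. The Schur complement $\Gamma$ has eigenvalues in $[c_1,c_2]$. The matrix $\Sigma_{M_0^cM_0^c}-\Gamma$ is nonnegative definite with rank at most $q$, so
$$\Gamma_{jj}\le1,\qquad\sum_j(1-\Gamma_{jj})\le c_2q.\tag{A.1}$$
Let $\hat\epsilon=Y-P_{M_0}Y$, and let $\mathcal V$ be the span of $X_{M_0}$ and $\epsilon$. Let the columns of $O$ form an orthonormal basis of $\mathcal V^\perp$, chosen as a function of $(X_{M_0},\epsilon)$. Define
$$a=Z^T\hat\epsilon/\|\hat\epsilon\|,\qquad\zeta=Z^TP_{M_0}Y/\|P_{M_0}Y\|,\qquad W=O^TZ .$$
Then $a$, $\zeta$ and the $m$ rows of $W$ are independent $N(0,\Gamma)$ vectors. Moreover, $W$ is independent of $(X_{M_0},\epsilon)$ and the projection of $Z$ onto $\mathcal V$, taken jointly. For $J\subseteq M_0^c$, put
$$R_J=\mathrm{RSS}_{M_0\cup J}/\mathrm{RSS}_{M_0},\qquad G_J=-n\log R_J .$$
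Thus $\Delta_\gamma(M_0\cup J)=2\gamma|J|\log p-G_J$. Conditions (A)–(C) are in force throughout.

**Lemma A.1.** *If $s\log p=o(n)$, then, uniformly over $s$-sparse $b$,*
$$\|Xb\|^2=\{1+o_p(1)\}\,nb^T\Sigma b,\qquad\|Wb\|^2=\{1+o_p(1)\}\,nb^T\Gamma b .$$
*Also, w.h.p., $\|Xb\|^2\le Cn\log p\,\|b\|^2$ for all $n$-sparse $b$.*

**Proof of Lemma A.1.** The singular values of an $n\times s$ standard normal matrix, $s\le n$, lie within $\sqrt s+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [5, Theorem II.13]. Take $t=2\sqrt{s\log p}$ and sum over the at most $p^s$ supports. □

**Lemma A.2.** *Let $J\subseteq M_0^c$ be nonrandom, with $1\le k=|J|\le m$. Then*
$$R_J=\min_b\{(1-a_J^Tb)^2+\|W_Jb\|^2\},\qquad\frac1{R_J}=1+\max_{b\ne0}\frac{(a_J^Tb)^2}{\|W_Jb\|^2}=1+\frac{Q_J}{V_J},\tag{A.2}$$
*where $Q_J=a_J^T\Gamma_{JJ}^{-1}a_J$, and $V_J\sim\chi^2_{n-q-k}$ is independent of $(a,\zeta)$. For $t>0$ and $0<\eta<1$,*
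$$P(G_J>2tk\log p\mid\zeta)\le\eta^{-k}p^{-tk(1-\eta)(n-q-k)/n}.\tag{A.3}$$

**Proof of Lemma A.2.** The coordinates of $(I-P_{M_0})X_Jb$ in the basis $(\hat\epsilon/\|\hat\epsilon\|,O)$ are $(a_J^Tb,W_Jb)$. This gives the first identity. Minimizing over the scale of $b$ gives the second, in which the maximum equals $a_J^T(W_J^TW_J)^{-1}a_J$.

If $A$ is a $k\times k$ Wishart matrix with $m$ degrees of freedom and scale $\Gamma_{JJ}$, then $y^T\Gamma_{JJ}^{-1}y/y^TA^{-1}y\sim\chi^2_{m-k+1}$ for each fixed $y\ne0$ [14, Theorem 3.2.12]. This gives the third identity.

Hence $R_J\sim\mathrm{Beta}(h,k/2)$ with $h=(n-q-k)/2$, independently of $\zeta$. This law is stochastically larger than $\mathrm{Beta}(h,k)$, so
$$\mathbb ER_J^{-(1-\eta)h}\le\prod_{i=0}^{k-1}\frac{h+i}{\eta h+i}\le\eta^{-k}.$$
Markov's inequality yields (A.3). □

To describe the screened set, define
$$T_j=\frac{\sqrt n\,|X_j^TY|}{\ell\,\|X_j\|\,\|Y\|},\qquad x_j=\frac{(a_j,\zeta_j)^T}{\ell},\qquad u=(\sqrt{1-r},\sqrt r)^T,\qquad z=\sqrt{1-\theta}.$$

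**Lemma A.3.** *Condition* (2.2) *implies* (D). *Under* (E), *there is a nonrandom set $H\supseteq M_0$ with $|H|=o(d)$ such that*
$$\min_{j\notin H}\Gamma_{jj}\to1,\qquad\max_{j\notin H}\big|T_j-|u^Tx_j|\big|=o_p(1).$$

**Proof of Lemma A.3.** Put $v_0=\beta^T\Sigma\beta$. We have $\|X\beta\|^2=nv_0\{1+o_p(1)\}$ and $\epsilon^TX\beta=O_p(\sigma\sqrt{nv_0})$. Also, $\|P_{M_0}\epsilon\|^2/\|\epsilon\|^2$ has mean $q/n$. Hence, in probability,
$$\|Y\|^2/(n\sigma_Y^2)\to1,\qquad\hat r:=\|P_{M_0}Y\|^2/\|Y\|^2\to r.$$

Let $t_j=X_j^TY/\|Y\|$. By Lemma A.1, $\ell T_j=|t_j|\{1+o_p(1)\}$ uniformly in $j$. For $j\notin M_0$,
$$t_j=h_j+\sqrt{1-\hat r}\,a_j+\sqrt{\hat r}\,\zeta_j,\qquad h_j=(X_{M_0}B_j)^TY/\|Y\|.\tag{A.4}$$
Both $X_j$ and $X_{M_0}B_j$ can be written as $(\Sigma\beta)_jX\beta/v_0$ plus a centered normal vector independent of $(X\beta,\epsilon)$. The entries of that vector are independent, with variance at most $1$ and $1-\Gamma_{jj}$, respectively. Since $|(\Sigma\beta)_j|\le\sqrt{v_0}$, normal tail bounds give, uniformly in $j$,
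$$t_j=\sqrt n\rho_j\{1+o_p(1)\}+O_p(\ell),$$
$$h_j=\sqrt n\rho_j\{1+o_p(1)\}+O_p\big(1+\ell\sqrt{1-\Gamma_{jj}}\big).$$

Let $\rho_*=\min_{j\in M_0}|\rho_j|$. Under (2.2), w.h.p. every active index outranks every $j$ with $|\rho_j|\le\rho_*/2$. As $\sum_j\rho_j^2\le c_2$, at most $4c_2/\rho_*^2=o(d)$ indices have $|\rho_j|>\rho_*/2$. This proves (D).

Finally, let $H$ consist of $M_0$ and all $j$ with $n\rho_j^2>\eta_n\log p$ or $\Gamma_{jj}<1-\eta_n$. If $\eta_n\to0$ slowly enough, then $|H|=o(d)$ by (E) and (A.1). Moreover $\max_{j\notin H}|h_j|=o_p(\ell)$. The claim follows from (A.4), since $\max_j\|x_j\|=O_p(1)$. □

**Lemma A.4.** *Assume* (E).

(a) *Let $A\subseteq\mathbb R^2$ be a fixed open set containing a point $x^0$ with $\|x^0\|<1$. For every $\eta>0$, w.h.p. at least $p^{1-\|x^0\|^2-\eta}$ indices $j\notin H$ have $x_j\in A$.*

(b) *For every $\eta>0$, w.h.p.,*
$$\{j\notin H:|u^Tx_j|\ge z+\eta\}\subseteq S\setminus H\subseteq\{j\notin H:|u^Tx_j|\ge z-\eta\}.$$

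(c) *Uniformly over $j\in S\setminus H$, the point $x_j$ is within $o_p(1)$ of $\mathcal C=\{x:\|x\|\le1,\ |u^Tx|\ge z\}$. On $\mathcal C$, the squared first coordinate has maximum $g$, and the squared second coordinate has minimum $1-g$.*

**Proof of Lemma A.4.** (a) The density of $x_j$ is $\ell^2(2\pi\Gamma_{jj})^{-1}p^{-\|x\|^2/\Gamma_{jj}}$, so the count has mean at least $p^{1-\|x^0\|^2-o(1)}$.

Let $\bar\Gamma$ be the correlation matrix of $\Gamma$. Expand $1\{x_j\in A\}$ in orthonormal Hermite polynomials of the standardized $x_j$, with coefficients $f_{j,\alpha}$. By the Schur product theorem, every entrywise positive integer power of $\bar\Gamma$ has largest eigenvalue at most $\Phi(\bar\Gamma)\le c_2/c_1$. The variance of the count is therefore
$$\sum_{\alpha\ne0}\sum_{i,j}f_{i,\alpha}f_{j,\alpha}\bar\Gamma_{ij}^{|\alpha|}\le\frac{c_2}{c_1}\sum_jP(x_j\in A).$$
Chebyshev's inequality proves (a).

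(b) For $t\ge0$ we have
$$P(\|x_j\|\ge t)\le p^{-t^2}.\tag{A.5}$$
Hence only $o_p(d)$ indices lie in $H$ or satisfy $|u^Tx_j|\ge z+\eta/2$. By Lemma A.3, w.h.p. only these can outrank an index $j\notin H$ with $|u^Tx_j|\ge z+\eta$. This proves the first inclusion.

The second is trivial if $z\le\eta$. Otherwise, by (a), w.h.p. more than $d$ indices outside $H$ have $|u^Tx_j|>z-\eta/2$. All of them outrank any $j\notin H$ with $|u^Tx_j|<z-\eta$.

(c) By (A.5), $\max_j\|x_j\|\le1+o_p(1)$. The first assertion follows from (b) and compactness.

If $\theta\ge r$, then $(1,0)^T\in\mathcal C$, which gives the stated values. Otherwise write $r=\sin^2\varphi$ and $\theta=\sin^2\alpha$, with $0\le\alpha<\varphi\le\pi/2$. Up to sign, $\mathcal C$ is the convex hull of the unit arc with angles in $[\varphi-\alpha,\varphi+\alpha]$. On this set the second coordinate is at least $\sin(\varphi-\alpha)$, with equality at an end of the arc. Since $g=\cos^2(\varphi-\alpha)$, the result follows. □

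The next lemma produces large models that nearly interpolate the noise. Its second moment calculation resembles that for spiked Wishart models in [17].

**Lemma A.5.** *Let $m\to\infty$, $k/m\to\kappa'\in(0,1)$ and $L\to\infty$. Fix $0<\eta<1/2$ and put $\delta=L^{-(1-2\eta)k/(m-k+1)}$. Let $W$ be an $m\times kL$ matrix with independent $N(0,\Gamma)$ rows, where $\Gamma$ has eigenvalues in $[c_1,c_2]$. Let $\xi\sim N(0,I_{kL})$ be independent of $W$, and let $y\in\mathbb R^{kL}$ be nonrandom. There is $c>0$ such that w.h.p., uniformly in $\Gamma$ and $y$, some $k$-sparse $b$ satisfies*
$$\|Wb\|^2\le2m\delta^2,\qquad|(y+\xi)^Tb|\ge c\sqrt m .$$

**Proof of Lemma A.5.** Divide the coordinates into $k$ blocks of size $L$. Form a random vector $v$ by choosing, independently in each block, one position uniformly and a value uniform on $[-2,-1]\cup[1,2]$. Let $\mu$ be the law of $b=v/(v^T\Gamma v)^{1/2}$. For independent $b,b'\sim\mu$, put
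$$\varrho=b^T\Gamma b',\qquad\psi=\{1-\varrho^2/(1+\delta^2)^2\}^{-m/2}.$$
We first show that
$$\mathbb E\big(\psi e^{8m\varrho^2}\big)\to1.\tag{A.6}$$

*Overlaps away from $\pm1$.* Fix $b'$ and let $h=\Gamma b'$, so that $\|h\|^2\le c_2$. Fix $t>0$. The coordinates with $|h_j|>4c_2/t$ have total absolute value at most $t/4$, so they contribute at most $t/2$ to $|v^Th|$. Let $h'$ be the rest of $h$. Using $\cosh x-1\le(x^2/2)\cosh x$, for $s>0$ we get
$$\mathbb E e^{st\,v^Th'}\le\exp\Big[\frac1L\sum_j\{\cosh(2sth_j')-1\}\Big]\le\exp\Big\{\frac{2c_2s^2t^2\cosh(8c_2s)}{L}\Big\}.$$
Thus, for each fixed $s$ and all large $L$, we have $P(|v^Th|>t)\le2e^{-st^2/4}$ for all $t>0$.

Since $|\varrho|\le|v^Th|/\sqrt{c_1k}$ and $s$ is arbitrary, integrating this tail gives $\mathbb Ee^{Cm\varrho^2}\to1$ for every fixed $C$. Put $x_0=\eta c_1/(8c_2)$. On $\{1-|\varrho|>x_0\}$ we have $\psi\le e^{m\varrho^2/(2x_0)}$, so this event contributes at most $1+o(1)$ to (A.6).

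*Overlaps near $\pm1$.* Suppose that $1-|\varrho|\le x\le x_0$. Then $\|b\mp b'\|^2\le2x/c_1$ for one choice of sign. Hence $v$ is within squared distance $8c_2kx/c_1\le\eta k$ of the line spanned by $b'$.

Each block in which the positions of $v$ and $b'$ differ contributes at least 1 to that squared distance. So the positions agree in at least $(1-\eta)k$ blocks, an event of probability at most $2^kL^{-(1-\eta)k}$.

Given the positions, the nonzero values of $v$ have density at most 1. They must lie in a cylinder in $\mathbb R^k$ of length $4\sqrt k$ and radius $C\sqrt{kx}$, whose volume is at most $C^kx^{(k-1)/2}$. Therefore
$$P(1-|\varrho|\le x)\le C^kL^{-(1-\eta)k}x^{(k-1)/2},\qquad x\le x_0 .$$
Now $\psi e^{8m\varrho^2}\le C^m(1-|\varrho|+\delta^2)^{-m/2}$. Split the event $\{1-|\varrho|\le x_0\}$ according to $2^i\delta^2\le1-|\varrho|+\delta^2<2^{i+1}\delta^2$, $i\ge0$. Summing the resulting geometric series bounds its contribution by
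$$C^mL^{-(1-\eta)k}\delta^{-(m-k+1)}=C^mL^{-\eta k}\to0 .$$
As the integrand in (A.6) is at least 1, this proves (A.6).

*Many solutions.* Define
$$\pi(db)=(1+\delta^{-2})^{m/2}e^{-\|Wb\|^2/(2\delta^2)}\mu(db),$$
$$\mathcal B=\{b\in\operatorname{supp}\mu:\|Wb\|^2\le2m\delta^2\}.$$
Gaussian integration gives
$$\mathbb E\pi=\mu,\qquad\mathbb E(\pi\otimes\pi)=\psi\cdot(\mu\otimes\mu),\qquad\mathbb E\pi(\mathcal B^c)\le P(\chi_m^2>2m).$$
By (A.6), the total mass of $\pi$ has variance $o(1)$, and $\mathbb E(\pi\otimes\pi)(\varrho\ge1/2)=O(e^{-2m})$. Hence, w.h.p.,
$$\pi(\mathcal B)\ge1/2,\qquad(\pi\otimes\pi)(\varrho\ge1/2)\le e^{-m}.$$
Points of $\mathcal B$ within distance $c_2^{-1/2}$ of each other have $\varrho\ge1/2$. If $\mathcal B$ is partitioned into $N$ sets of at most that diameter, the Cauchy–Schwarz inequality gives $1/4\le Ne^{-m}$. So at least $e^m/4$ balls of radius $c_2^{-1/2}/2$ are needed to cover $\mathcal B$.

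*Conclusion.* Condition on such a $W$. Sudakov's inequality [12, Theorem 3.18] states that $\mathbb E\sup_{b\in\mathcal B}\xi^Tb\ge ct\sqrt{\log N(t)}$, where $N(t)$ is the covering number at radius $t$. Thus $\sup_{\mathcal B}|\xi^Tb|$ has mean at least $2c\sqrt m$ for some $c>0$. It is a $c_1^{-1/2}$-Lipschitz function of $\xi$, so its variance is at most $1/c_1$.

By Anderson's inequality [1], translating a symmetric convex set cannot increase its centered normal measure. Consequently,
$$P\Big(\sup_{\mathcal B}|(y+\xi)^Tb|\le c\sqrt m\ \Big|\ W\Big)\le P\Big(\sup_{\mathcal B}|\xi^Tb|\le c\sqrt m\ \Big|\ W\Big)=O(1/m).\qquad\square$$

**Proof of Proposition 2.1(i).** Fix $\gamma'\in(\gamma^*,\gamma)$. Steps 1–3 show that, w.h.p.,
$$G_J\le2\gamma'|J|\log p\quad\text{for all }J\subseteq S\setminus M_0\text{ with }|J|\le K.\tag{A.7}$$
Choose $\kappa'<1$ with $\theta-\nu<\gamma'(1-\kappa')$, such that $\kappa'>\kappa$ if $d\ge n$, and $\kappa'>\theta/\gamma'$ if $d<n$. This is possible by (2.3), because $g\ge\theta$, and because $\theta\le\nu$ when $d<n$. Write $k=|J|$.

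*Step 1: $k\le\eta n$.* By Lemma A.4(c), w.h.p. $S\setminus M_0$ is contained in
$$U=(H\setminus M_0)\cup\{j\notin H:\zeta_j^2\ge(1-g-\eta)\ell^2\}.$$
We have $\mathbb E|U|\le d+p^{g+\eta}$ and $\theta\le g$, so $|U|\le p^{g+2\eta}$ w.h.p. The set $U$ depends only on $\zeta$, so (A.3) applies to its subsets. On $\{|U|\le p^{g+2\eta}\}$, the conditional probability that a subset of size at most $\eta n$ violates the bound in (A.7) is at most
$$\sum_{k\ge1}\big\{\eta^{-1}p^{\,g+2\eta-\gamma'(1-3\eta)}\big\}^k.$$
This tends to zero for small $\eta$.

*Step 2: $\eta n<k\le\kappa'n$.* By Lemma A.4(b), w.h.p. $S\setminus M_0$ is contained in
$$U'=(H\setminus M_0)\cup\{j\notin H:|u^Tx_j|\ge z-\eta\}.$$
By (A.5), w.h.p. $|U'|\le p^{\theta+3\eta}$ and $\max_j|a_j|\le2\ell$. Condition on such $(a,\zeta)$. Then $U'$ has at most $(e|U'|/k)^k\le p^{k(\theta-\nu+4\eta)}$ subsets of size $k$, and each has $Q_J\le Cn\log p$.

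Put $f=n-q-k$. By (A.2), a violation of (A.7) forces $V_J/f\le C(\log p)p^{-2\gamma'k/n}$. Since $P(\chi_f^2\le ft)\le(et)^{f/2}$, this has probability at most
$$(C\log p)^{n/2}p^{-\gamma'kf/n}\le p^{-k\{\gamma'(1-\kappa')-\eta\}}$$
for large $n$. For small $\eta$, the sum over $J$ and $k$ tends to zero. This completes (A.7) when $d\ge n$.

*Step 3: $k>\kappa'n$ and $d<n$.* This case arises only when $d>\kappa'n$, and then $\log n=\{\theta+o(1)\}\log p$. We use distances between columns, an idea taken from [18]. Let $J^*=S\setminus M_0$. For $j\in J^*$, let $D_j$ be the distance from the column $W_j$ to the span of $\{W_i:i\in J^*,\ i\ne j\}$. We claim that
$$I=\{j\in J^*:D_j\le1/\log p\}\quad\text{satisfies}\quad|I|=o_p(n).\tag{A.8}$$

Fix $j\notin M_0$. Let $P_j$ denote probability conditional on $X_{M_0}$, $\epsilon$, the projection of $Z$ onto $\mathcal V$, and all $W_i$ with $i\ne j$. Under $P_j$, we have $W_j\sim N(\mu_j,s_j^2I_m)$ with $s_j^2\ge c_1$.

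All scores other than $T_j$ are fixed by the conditioning, and $T_j$ is a decreasing function of $\|W_j\|$. Hence, up to a null set, $\{j\in S\}=\{\|W_j\|\le r_j\}$, where $r_j$ is fixed by the conditioning. On this event, $S\setminus\{j\}$ equals the fixed set $S_{-j}$ of the best $d-1$ other indices.

Let $\Omega_j$ be the event that $M_0\subseteq S_{-j}$, $\|\mu_j\|^2\le2m$ and $r_j^2\ge c_1m/2$. Unconditionally, $\mu_j$ has independent centered normal entries of variance at most 1, and $W_j$ has such entries of variance at least $c_1$. So (D) and chi-square tail bounds show that w.h.p. $\Omega_j$ holds for all $j\in J^*$.

On $\Omega_j$, choose a unit vector $y$ orthogonal to the $d-1-q<m$ columns of $W$ indexed by $S_{-j}\setminus M_0$. Then $D_j\ge|y^TW_j|$ when $j\in S$. The density of $|y^TW_j|$ is proportional to $e^{-x^2/(2s_j^2)}\cosh(xy^T\mu_j/s_j^2)$, and the second factor is nondecreasing for $x\ge0$. Hence
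$$P_j(|y^TW_j|\le t)\le Ct\,P_j(|y^TW_j|\le1),\qquad0<t\le1 .$$
Let $F$ be the conditional distribution function of $\|(I_m-yy^T)W_j\|$. For $0<\vartheta\le1$, convexity gives $\|\vartheta w-\mu\|^2\le\|w-\mu\|^2+(1-\vartheta)\|\mu\|^2$ for all vectors $w,\mu$. A change of scale in the normal integral then yields
$$F(\vartheta r_j)\ge\vartheta^{m-1}e^{-(1-\vartheta)m/c_1}F(r_j).$$
Taking $\vartheta=(1-r_j^{-2})^{1/2}=1-O(1/m)$, we get $F(r_j)\le CF\{(r_j^2-1)^{1/2}\}$. The two components of $W_j$ are independent, so on $\Omega_j$,
$$\begin{aligned}P_j(j\in S,\ D_j\le t)&\le P_j(|y^TW_j|\le t)\,F(r_j)\\&\le Ct\,P_j(|y^TW_j|\le1)\,F\{(r_j^2-1)^{1/2}\}\le Ct\,P_j(j\in S).\end{aligned}$$
Take $t=1/\log p$, take expectations and sum over $j$. Since $\sum_jP(j\in S)=d$, Markov's inequality gives (A.8).

Let $b$ attain the minimum in (A.2) for $J^*$, and let $b'$ be its part outside $I$. Since $|b_j|D_j\le\|W_{J^*}b\|\le R_{J^*}^{1/2}$, we have $\|b'\|\le(nR_{J^*})^{1/2}\log p$. By the triangle inequality and Lemma A.1, w.h.p.,
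$$R_I^{1/2}\le R_{J^*}^{1/2}+\|Xb'\|\le Cn(\log p)^{3/2}R_{J^*}^{1/2}.$$
Step 1 applies to $I$, by (A.8). Thus, for small $\eta$ and every $J\subseteq J^*$ with $k>\kappa'n$,
$$G_J\le G_{J^*}\le G_I+2\{\theta+o(1)\}n\log p\le2\{\gamma'\eta+\theta+o(1)\}n\log p\le2\gamma'k\log p .$$
This proves (A.7).

*Step 4: all models.* Let $M\subseteq S$ with $M\ne M_0$ and $|M|\le K$. Put $k=|M\setminus M_0|$ and $s=|M_0\setminus M|$. By (A.7),
$$\Delta_\gamma(M)\ge n\log\frac{\mathrm{RSS}_M}{\mathrm{RSS}_{M\cup M_0}}+2(\gamma-\gamma')k\log p-2\gamma s\log p.\tag{A.9}$$
Let $C_0=2\gamma/(\gamma-\gamma')$. If $k\ge C_0s$, then $k\ge1$ and $\Delta_\gamma(M)\ge(\gamma-\gamma')\log p$.

If $k<C_0s$, then $s\ge1$ and $|M\cup M_0|\le(C_0+1)q$. Put $\Pi=P_{M\cup M_0}-P_M$. By Lemma A.1, w.h.p. for all such $M$,
$$\|\Pi X\beta\|^2=\|(I_n-P_M)X\beta\|^2\ge c_1ns\beta_{\min}^2/2 .$$
For nonrandom $M$, the range of $\Pi$ is a uniformly distributed $s$-dimensional subspace independent of $\epsilon$. So $A_M=\|\Pi\epsilon\|^2/\|\epsilon\|^2$ has the $\mathrm{Beta}(s/2,(n-s)/2)$ law. Its product with an independent $\chi_n^2$ variable is $\chi_s^2$, and Jensen's inequality gives $\mathbb Ee^{nA_M/4}\le2^{s/2}$.

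There are at most $p^{k+s}$ models with given $(k,s)$. Hence w.h.p. $nA_M\le8(k+s)\log p$ for all models under consideration. By (C), $\|\Pi\epsilon\|$ is therefore uniformly negligible relative to $\|\Pi X\beta\|$, and w.h.p.
$$\frac{\mathrm{RSS}_M}{\mathrm{RSS}_{M\cup M_0}}\ge1+\frac{\|\Pi Y\|^2}{\|\epsilon\|^2}\ge1+\frac{8\gamma s\log p}{n}.$$
Since $s\log p=o(n)$, the first term in (A.9) is at least $4\gamma s\log p$. Thus $\Delta_\gamma(M)\ge2\gamma\log p$, and part (i) follows.

Finally, consider the deterministic designs of Remark 2.2. Normality of the errors gives the same beta laws, except that a rank deficiency makes $R_J$ stochastically larger. So (A.3) holds without conditioning. Sum it over at most $p^k$ sets for $k\le\eta n$, and over at most $p^{k(1-\nu+\eta)}$ sets for $\eta n<k\le\kappa'n$. This gives (A.7), and Step 4 applies with the assumed eigenvalue bound. □

**Proof of Proposition 2.1(ii).** First let $\gamma<g$, and fix $\gamma'\in(\gamma,g)$. We claim that w.h.p. some $j\in S\setminus H$ has $a_j^2>\gamma'\ell^2$.

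If $\theta=0$, then $\mathcal C=\{\pm u\}$ and $g=1-r$. The claim follows from Lemma A.4(c), as $S\setminus H$ is nonempty. If $\theta>0$, then $\mathcal C$ is the closure of its interior. For small $\eta$, the open set
$$\{x:\|x\|<1,\ |u^Tx|>z+\eta,\ \{(1,0)x\}^2>\gamma'\}$$
is then nonempty, and the claim follows from Lemma A.4(a) and (b).

By (A.2) and Lemma A.1, for this $j$,
$$G_{\{j\}}=n\log(1+a_j^2/\|W_j\|^2)\ge2\{\gamma'-o_p(1)\}\log p .$$
Thus $M=M_0\cup\{j\}$ has the required property.

Now let $g\le\gamma<\gamma^*$. Then $d\ge n$ and $\theta>\nu$. Also $\kappa>0$, because $g\ge\theta-\nu$. Choose $\kappa'\in(0,\kappa)$ with $\gamma<(\theta-\nu)/(1-\kappa')$, and put
$$k=\lfloor\kappa'n\rfloor,\qquad L=\lfloor p^{\theta-\nu-9\eta}\rfloor .$$
On an enlarged probability space, write $a=a^0+\xi/\ell$. Here $a^0\sim N(0,\Gamma-\ell^{-2}I)$, $\xi$ is standard normal, and $a^0,\xi,\zeta,W$ are independent. Define
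$$S^0=\{j\notin H:|\sqrt{1-r}\,a_j^0+\sqrt r\,\zeta_j|\ge(z+2\eta)\ell\}.$$
Since $\max_j|a_j-a_j^0|=O_p(1)$, Lemma A.4(b) gives $S^0\subseteq S$ w.h.p. Likewise, $S^0$ contains every $j\notin H$ with $|u^Tx_j|>z+3\eta$. By Lemma A.4(a), w.h.p. $|S^0|\ge p^{\theta-8\eta}\ge kL$ for small $\eta$.

Condition on $(a^0,\zeta)$, which determines $S^0$. Apply Lemma A.5 to the first $kL$ indices of $S^0$, with $y$ the corresponding part of $\ell a^0$. W.h.p. there is a vector $b$, supported in a set $J\subseteq S^0$ of size $k$, with $\|Wb\|^2\le2m\delta^2$ and $|a^Tb|\ge c\sqrt m/\ell$. By (A.2),
$$G_J\ge n\log\frac{c^2}{2\delta^2\ell^2}=2k\log p\,\Big\{\frac{(1-2\eta)(\theta-\nu-9\eta)}{1-\kappa'}+o(1)\Big\}.$$
For small $\eta$, the fraction in braces exceeds $\gamma$. Since $q+k\le K$ for large $n$, the model $M=M_0\cup J$ has the required property. □

**Proof of Theorem 2.1.** For every $\lambda$, we have $\mathrm{RSS}_\lambda\ge\mathrm{RSS}_{M_\lambda}$, and so
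$$\mathrm{HBIC}_\gamma(\lambda)\ge\mathrm{HBIC}_\gamma(M_\lambda).\tag{A.10}$$

(i) As in [20,22], we compare with a reference tuning parameter, which we construct directly. Put
$$\omega_+=\|\omega_{M_0}\|,\qquad\omega_-=\min\Big(n\omega_+,\ \min_{j\in S\setminus M_0}\omega_j\Big),\qquad\lambda_1=\sigma\Big(\frac{n\log p}{\omega_+\omega_-}\Big)^{1/2}.$$
By (F), $\lambda_1\omega_+=o_p(\sigma\sqrt{n\log p})$, while $\lambda_1\omega_-/(\sigma\sqrt{n\log p})\to\infty$ in probability.

Let $b$ minimize the objective in (2.4) with $\lambda_2=0$ over vectors supported in $M_0$. Its optimality conditions give $\|X_{M_0}^T(Y-Xb)\|\le\lambda_1\omega_+/2$. By Lemma A.1, w.h.p.,
$$\|P_{M_0}Y-Xb\|^2\le C\lambda_1^2\omega_+^2/n=o_p(\sigma^2\log p).$$
Also $\max_j|X_j^T\hat\epsilon|=O_p(\sigma\sqrt{n\log p})$, since $\max_j|a_j|=O_p(\ell)$. Thus, w.h.p., for all $j\in S\setminus M_0$,
$$2|X_j^T(Y-Xb)|\le2|X_j^T\hat\epsilon|+2\|X_j\|\,\|P_{M_0}Y-Xb\|<\lambda_1\omega_j .$$
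The restricted minimizer is continuous at $\lambda_2=0$, so these strict inequalities persist for small $\lambda_2>0$. It then solves the full problem in (2.4).

We have found $\lambda^0$ with $M_{\lambda^0}\subseteq M_0$ and $\mathrm{RSS}_{\lambda^0}=\mathrm{RSS}_{M_0}+o_p(\sigma^2\log p)$. As $\mathrm{RSS}_{M_0}=n\sigma^2\{1+o_p(1)\}$, it follows that
$$\mathrm{HBIC}_\gamma(\hat\lambda_\gamma)\le\mathrm{HBIC}_\gamma(\lambda^0)+1\le\mathrm{HBIC}_\gamma(M_0)+o_p(\log p).$$
By (A.10) and Proposition 2.1(i), w.h.p. $M_{\hat\lambda_\gamma}=M_0$.

(ii) Let $\hat M$ minimize $\mathrm{HBIC}_{\gamma^*+1}$ over the candidate models. Let $M^*$ minimize $\mathrm{HBIC}_\gamma$ over the candidate models containing $\hat M$. Set $\omega_j=1$ on $\hat M$, $\omega_j=n$ on $M^*\setminus\hat M$, and $\omega_j=\infty$ elsewhere.

By Proposition 2.1, w.h.p. $\hat M=M_0$ and $\Delta_\gamma(M^*)\le-c\log p$. In particular, (F) holds. As $\lambda\to0$, we have $M_\lambda\subseteq M^*$ and $\mathrm{RSS}_\lambda\to\mathrm{RSS}_{M^*}$. Hence
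$$\mathrm{HBIC}_\gamma(\hat\lambda_\gamma)\le\mathrm{HBIC}_\gamma(M_0)-c\log p+1.$$
By (A.10), this excludes $M_{\hat\lambda_\gamma}=M_0$.

(iii) Here $\theta=0$, so $\gamma^*=1-r$. Let $J=S\setminus H$. By Lemma A.4(c),
$$\|a_J\|^2=2\{1-r+o_p(1)\}\,d\log p .$$
We show that $\Gamma_{JJ}$ is nearly diagonal. At most $c_2^2n^2p=p^{1+o(1)}$ pairs $i\ne j$ have $|\Gamma_{ij}|>1/n$. The variables $y_j=\ell u^Tx_j$ have covariance matrix $\Gamma$, so
$$\operatorname{var}(y_i\pm y_j)\le4-\operatorname{var}(y_i\mp y_j)\le4-2c_1.$$
The probability that both $|y_i|$ and $|y_j|$ are at least $(1-\eta)\ell$ is therefore at most $2p^{-4(1-\eta)^2/(4-2c_1)}$. For small $\eta$, this is $O(p^{-1-c})$. By Lemma A.4(b), w.h.p. $J$ contains no such pair, and so $\Phi(\Gamma_{JJ})\le1+d/n$.

Take $b=a_J$ in (A.2). Lemma A.1 and $d\log p=o(n)$ give
$$G_J\ge n\log\big[1+\{1-o_p(1)\}\|a_J\|^2/n\big]\ge2\{1-r-o_p(1)\}\,d\log p .$$
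For $\gamma<1-r$, it follows that $\Delta_\gamma(S)\le2\gamma d\log p-G_J\le-c\log p$ w.h.p. With finite weights, $\mathrm{RSS}_\lambda\to\mathrm{RSS}_S$ as $\lambda\to0$, and we conclude as in (ii). □

**Proof of Corollary 2.1.** The screened sets increase with $d$, and (E) is automatic for the screening sizes $n-1$ and $p$. In case (a), apply Proposition 2.1(i) with both $d$ and $K$ replaced by $n-1$. In case (b), apply it with $d$ replaced by $p$. In either case its conclusion holds for all candidate subsets of the actual set $S$. The proof of Theorem 2.1(i) uses (E) only through that conclusion. □
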